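\documentclass[a4paper]{article}

\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\rHS}{\rho_{\mathrm{HS}}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\sg}{\mathrm{s}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\id}{id}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\setlist[enumerate]{label={\upshape\arabic*)}, ref={\arabic*)}}

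\begin{document}

\title{Strong stability of linear delay-difference equations\\ under $C^1$ perturbations of the delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear delay-difference equations defined by a matrix-valued measure on a bounded interval of delays, with no atom at zero. We ask when exponential stability in the supremum norm survives every $C^1$-small reparametrization of the delays that fixes zero. In any dimension, this happens if and only if there is no characteristic root in the closed right half-plane and the Hale--Silkowski radius of the singular part of the measure, atoms included, is less than one. Singular continuous delays are therefore exactly as fragile as pointwise ones. The main step is a counterpart of the genericity of rational independence: after a generic $C^1$ change of variable, a sum of independent samples of any singular measure almost surely determines its terms. We also construct a scalar equation whose characteristic roots stay in a fixed left half-plane under all $C^1$-small perturbations. It remains stable under all those having a H\"older continuous derivative, and yet it is exponentially unstable under a generic one.
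\end{abstract}

\section{Introduction}
\label{sec:introduction}

Delay-difference equations arise as the difference part of neutral equations and as reduced forms of hyperbolic systems in one space dimension \cite{HVL93, HVL02, MBA26}. Their delays are usually travel times, which are never known exactly, and an arbitrarily small error on them may destroy exponential stability. For finitely many pointwise delays, the equations that withstand such errors are called strongly stable. They are described by the criteria of Melvin \cite{Melvin} in the scalar case and of Hale and Silkowski \cite{AvellarHale, HVL93, Silkowski} in general. The worst delays are the rationally independent ones, and these are generic.

Gon\c{c}alves Netto, Chitour, and Mazanti \cite{NCM} extended this notion to the equation
\begin{equation}\label{sys}
\Sigma(\mu)\colon\qquad x(t)=\int_{[0,1]}\diff\mu(\tau)\,x(t-\tau),\qquad t\ge 0,
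\end{equation}
where $x(t)\in\R^n$ and $\mu$ is a finite matrix-valued measure. (Our delay $\tau$ is their $-\theta$.) They perturb the delays by a Borel map $\varphi$ uniformly close to the identity, which gives
\begin{equation}\label{sys-perturbed}
\Sigma(\varphi_*\mu)\colon\qquad x(t)=\int_{[0,1]}\diff\mu(\tau)\,x(t-\varphi(\tau)).
\end{equation}
For $n=1$, they prove that stability survives all these perturbations if and only if the total variation of $\mu$ is less than one. In \cite{CNM}, the same authors introduce a Hale--Silkowski radius $\rHS(\mu)$ and conjecture that $\rHS(\mu)<1$ is the criterion for every $n$. They prove this for strong stability with a uniform rate, working with measures for which the characteristic roots determine the growth of solutions.

The destabilizing map of \cite{NCM} takes finitely many values. Like a quadrature rule, it replaces $\mu$ by finitely many atoms. An error on a propagation speed has a different effect. If a signal travels at speed $v(y)$ instead of $1$, the delay $\tau$ becomes $\varphi(\tau)=\int_0^\tau \diff y/v(y)$, which is $C^1$-close to the identity when $v$ is continuous and close to $1$. Such a map creates no atom. The question of this paper is which equations \eqref{sys} remain stable under these perturbations.

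The answer is given by the Lebesgue decomposition $\mu=\mu_\ac+\mu_\sg$, where the singular part $\mu_\sg$ includes the atoms. We consider continuous solutions with the supremum norm and perturbations fixing zero, and we normalize $\mu$ so that $\mu(\{0\})=0$. Our main result, Theorem~\ref{thm:main}, states that exponential stability survives all $C^1$-small perturbations if and only if
\begin{equation}\label{eq:criterion}
\det\Bigl(\I-\int_{[0,1]} e^{-s\tau}\diff\mu(\tau)\Bigr)\neq 0\ \text{ for }\Re s\ge 0
\qquad\text{and}\qquad \rHS(\mu_\sg)<1 .
\end{equation}
There is no restriction on $n$ and no further assumption on $\mu$.

For finitely many atoms plus a density, a condition of this form is expected. When only the pointwise delays are perturbed, the integral term is known to play no role at high frequencies; see \cite[Proposition~2]{MBA26} for a recent statement. What is new in \eqref{eq:criterion} is that the singular continuous part counts in full, however diffuse it is and although no $C^1$ diffeomorphism can turn it into atoms. This cannot be proved by following characteristic roots. Indeed, Theorem~\ref{thm:example} gives a stable scalar equation which a generic $C^1$-small perturbation destabilizes, while no such perturbation brings a root near the imaginary axis. The same theorem shows that \eqref{eq:criterion} is no longer necessary if a modulus of continuity is prescribed for $\varphi'$.

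Our substitute for rational independence is Theorem~\ref{thm:generic}. It says that, for every singular probability measure $\sigma$ on $(0,1]$ and a generic $C^1$ map $\varphi$, a sum of independent samples of $\varphi_*\sigma$ almost surely determines its terms. The closest results we know are those of Kaufman \cite{Kaufman67, Kaufman73}, who used Baire's theorem to map suitably thin compact sets onto Kronecker sets by differentiable functions. Our conclusion holds only almost everywhere, but it requires no thinness beyond singularity, which is necessary.

Several of our tools come from the theory of measure algebras. That the Fourier transform does not decide the invertibility of a measure is the Wiener--Pitt phenomenon \cite{WienerPitt}; see \cite[Chapter~4]{GLS} for convolution equations with measure kernels. Its link with independence goes back to \cite{Sreider, HewittKakutani}. Representing characters by bounded functions, taking weak limits of exponentials, and passing to their polar parts are devices from \v{S}re\u{\i}der's theory of generalized characters \cite{Sreider, GrahamMcGehee}. The measures in Theorem~\ref{thm:example} are variants of Riesz products \cite{GrahamMcGehee}.

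Section~\ref{sec:resolvent} relates exponential stability to the resolvent of \eqref{sys}. Section~\ref{sec:strong} defines $C^1$-strong stability and proves the genericity theorem and the criterion. Section~\ref{sec:example} contains the example, and Section~\ref{sec:concl} lists some remaining questions.

\paragraph*{Notation.} We write $\R_+=[0,+\infty)$ and $\TT=\{z\in\CC:|z|=1\}$. Vectors carry the Euclidean norm and matrices the induced norm, and $\rho$ is the spectral radius. For a scalar or matrix-valued measure $\mu$, we denote by $|\mu|$ its variation measure, by $\|\mu\|$ its total variation, by $\varphi_*\mu$ its pushforward, and by $\hat\mu(s)=\int e^{-s\tau}\diff\mu(\tau)$ its Laplace transform. The measure with density $\tau\mapsto e^{c\tau}$ with respect to $\mu$ is written $e^{c\tau}\mu$. Integrable functions are identified with absolutely continuous measures. The convolution algebra of finite complex measures on $\R_+$ is $\mathbf M$, and $\mathbf M_n$ is the algebra of $n\times n$ matrices over $\mathbf M$. Both units are denoted by $\delta$. The total variation of a function $g$ on $[0,1]$ is $\Var g$, and $u^{\otimes k}(\tau_1,\dots,\tau_k)=u(\tau_1)\cdots u(\tau_k)$. A set is \emph{residual} if it contains a countable intersection of dense open sets, and a property is \emph{generic} if it holds on a residual set.

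\section{Resolvent and exponential stability}
\label{sec:resolvent}

Let $\mathcal W_0$ be the set of finite Borel measures $\mu$ on $[0,1]$, with values in the real $n\times n$ matrices, such that $\mu(\{0\})=0$. A \emph{solution} of $\Sigma(\mu)$ is a continuous function $x\colon[-1,+\infty)\to\R^n$ satisfying \eqref{sys}, and we set $x_t(\theta)=x(t+\theta)$ for $\theta\in[-1,0]$. Each continuous $x_0$ satisfying \eqref{sys} at $t=0$ extends to a unique solution \cite[Section~2]{NCM}.

\begin{definition}
Let $\mu\in\mathcal W_0$. The \emph{exponential rate} $\omega(\mu)$ is the infimum of the $c\in\R$ for which there is $K>0$ such that $\|x_t\|_\infty\le Ke^{ct}\|x_0\|_\infty$ for all solutions $x$ and all $t\ge0$. We call $\Sigma(\mu)$ \emph{exponentially stable} if $\omega(\mu)<0$. The \emph{characteristic roots} are the zeros of $\Delta_\mu(s)=\det(\I-\hat\mu(s))$, and $S(\mu)$ is the supremum of their real parts.
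\end{definition}

A root $s$ yields a nonzero complex solution $e^{st}v$, so that $S(\mu)\le\omega(\mu)$. The substitution $y(t)=e^{-ct}x(t)$ gives
\begin{equation}\label{eq:shift}
\omega(e^{-c\tau}\mu)=\omega(\mu)-c,\qquad S(e^{-c\tau}\mu)=S(\mu)-c .
\end{equation}

For $\nu\in\mathcal W_0$, dominated convergence gives $\|e^{-c\tau}\nu\|<1$ for large $c$. The series $R_\nu=\sum_{k\ge0}\nu^{*k}$ then converges in total variation after multiplication by $e^{-c\tau}$. It defines a locally finite measure on $\R_+$, the \emph{resolvent}, which satisfies $R_\nu=\delta+\nu*R_\nu$. The next lemma is standard (compare \cite[Chapter~4]{GLS}), and we prove it in the form we need.

\begin{lemma}\label{lem:resolvent}
Let $\nu\in\mathcal W_0$.
\begin{enumerate}
\item\label{item:res-finite} If $\Sigma(\nu)$ is exponentially stable, then $\|R_\nu\|<+\infty$.
\item\label{item:res-decay} If $\alpha>0$ and $\delta-e^{\alpha\tau}\nu$ has an inverse $Q$ in $\mathbf M_n$, then every solution of $\Sigma(\nu)$ satisfies
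\[
\|x_t\|_\infty\le e^\alpha\bigl(1+e^\alpha\|Q\|\|\nu\|\bigr)e^{-\alpha t}\|x_0\|_\infty,\qquad t\ge0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For \ref{item:res-finite}, let $f\colon\R\to\R^n$ be continuous and supported in $[0,1]$. The function $x=R_\nu*f$ is continuous and satisfies $x=f+\nu*x$. Hence $x(1+\cdot)$ is a solution of $\Sigma(\nu)$, and its initial condition has norm at most $|R_\nu|([0,1])\|f\|_\infty$. There are thus $C,\alpha>0$, independent of $f$, such that $|(R_\nu*f)(t)|\le Ce^{-\alpha t}\|f\|_\infty$ for $t\ge1$. Taking the supremum over $f$, we find that each entry of $R_\nu$ has variation at most $Ce^{-\alpha t}$ on $(t-1,t)$. We conclude by summing over $t=1,\frac32,2,\dotsc$

For \ref{item:res-decay}, set $f(t)=\int_{(t,1]}\diff\nu(\tau)x(t-\tau)$ for $0\le t<1$ and $f(t)=0$ for $t\ge1$. Then $|f|\le\|\nu\|\|x_0\|_\infty$. The function $y(t)=e^{\alpha t}x(t)$, restricted to $\R_+$, satisfies $(\delta-e^{\alpha\tau}\nu)*y=e^{\alpha\,\cdot}f$ at every point of $\R_+$. Convolving with $Q$ gives $|y(t)|\le e^\alpha\|Q\|\|\nu\|\|x_0\|_\infty$ for $t\ge0$, and the estimate follows.
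\end{proof}

We will check invertibility with two classical facts \cite{GRS}. Recall that a \emph{character} of a commutative Banach algebra is a nonzero multiplicative linear functional, and that it has norm at most one. First, an element of a unital commutative Banach algebra is invertible if and only if no character vanishes at it. Second, the characters of the ideal $L^1(\R_+)$ of $\mathbf M$ are the maps $f\mapsto\hat f(s)$ with $\Re s\ge0$.

\section{Strong stability}
\label{sec:strong}

We recall the Hale--Silkowski radius in Section~\ref{sec:HS} and define our perturbations in Section~\ref{sec:def}. The genericity theorem is proved in Section~\ref{sec:independence} and the criterion in Section~\ref{sec:main}.

\subsection{Hale--Silkowski radius}
\label{sec:HS}

Following \cite{CNM}, for $\mu\in\mathcal W_0$ we set
\[
\rHS(\mu)=\sup\Bigl\{\rho\Bigl(\int u\,\diff\mu\Bigr) : u\colon[0,1]\to\TT\text{ is Borel}\Bigr\}.
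\]
If $n=1$, then $\rHS(\mu)=\|\mu\|$. If $\mu$ consists of finitely many atoms, the Hale--Silkowski Criterion \cite[Chapter~9]{HVL93} says that $\rHS(\mu)<1$ is equivalent to exponential stability for one rationally independent choice of their positions, and also to exponential stability for all choices.

\begin{lemma}\label{lem:disc}
If $u$ is Borel and $|u|\le1$, then $\rho(\int u\,\diff\mu)\le\rHS(\mu)$. In particular, $\rHS(h\mu)\le\rHS(\mu)$ for every Borel function $h\colon[0,1]\to[0,1]$.
\end{lemma}

\begin{proof}
By homogeneity, it suffices to treat the case $\sup|u|<1$. The function $H(z)=\int\frac{z+u}{1+\bar uz}\,\diff\mu$ is then holomorphic near the closed unit disc, and its integrand has modulus one when $|z|=1$. The spectral radius of a holomorphic matrix-valued function is subharmonic \cite{Vesentini}, so $\rho(H(0))\le\max_{|z|=1}\rho(H(z))\le\rHS(\mu)$.
\end{proof}

\subsection{\texorpdfstring{$C^1$}{C1}-strong stability}
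\label{sec:def}

Let $\mathbf B_0$ be the set of Borel maps $\varphi\colon[0,1]\to[0,1]$ with $\varphi^{-1}(\{0\})=\{0\}$, and let
\[
\mathbf D=\{\varphi\in C^1([0,1];\R) : \varphi(0)=0,\ \varphi(1)\le1,\ \varphi'>0\}\subset\mathbf B_0 .
\]
We equip $\mathbf D$ with the distance $\|\varphi'-\psi'\|_\infty$. It is an open subset of a complete metric space, so its residual subsets are dense. Pushforward by an element of $\mathbf B_0$ preserves $\mathcal W_0$. A map $\varphi\in\mathbf D$ is bi-Lipschitz onto its image, and hence
\begin{equation}\label{eq:invariance}
(\varphi_*\mu)_\sg=\varphi_*\mu_\sg,\qquad \rHS(\varphi_*\mu_\sg)=\rHS(\mu_\sg).
\end{equation}

\begin{definition}\label{def:C1}
Let $\mu\in\mathcal W_0$. We call $\Sigma(\mu)$ \emph{$C^1$-strongly stable} if there is $\epsilon>0$ such that $\Sigma(\varphi_*\mu)$ is exponentially stable for every $\varphi\in\mathbf D$ with $\|\varphi'-1\|_\infty<\epsilon$.
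\end{definition}

\begin{remark}
An atom $A=\mu(\{0\})$ with $\I-A$ invertible is allowed in \cite{NCM}. Replacing $\mu$ by $(\I-A)^{-1}\mu|_{(0,1]}$ does not change the solutions and commutes with pushforward by elements of $\mathbf B_0$. Our results apply to this case after that normalization.
\end{remark}

We will also allow discontinuous perturbations for which $\Var(\varphi-\id)$ is small. Note that $\|\varphi-\id\|_\infty\le\Var(\varphi-\id)$ on $\mathbf B_0$ and that $\Var(\varphi-\id)\le\|\varphi'-1\|_\infty$ on $\mathbf D$. These perturbations have little effect on densities.

\begin{lemma}\label{lem:ac}
If $f\in L^1(0,1)$, $\varphi_j\in\mathbf B_0$, and $\Var(\varphi_j-\id)\to0$, then $\|(\varphi_j)_*f-f\|\to0$.
\end{lemma}

\begin{proof}
Pushforward is a linear contraction, so we may assume that $f$ is the indicator function of an interval $[a,b]$. Let $\varphi\in\mathbf B_0$ with $V=\Var(\varphi-\id)<+\infty$, and let $\psi_N$ be its piecewise affine interpolant at the points $k/N$. Then $\|\psi_N'-1\|_{L^1}\le V$ and $\|\psi_N-\id\|_\infty\le V$. For continuous $h$ with $|h|\le1$, we get
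\[
\Bigl|\int_a^bh\circ\psi_N-\int_a^bh\Bigr|\le V+\Bigl|\int_{\psi_N(a)}^{\psi_N(b)}h-\int_a^bh\Bigr|\le3V .
\]
Moreover, $\psi_N\to\varphi$ at each continuity point of $\varphi$, hence almost everywhere. Letting $N\to+\infty$ and taking the supremum over $h$ gives $\|\varphi_*f-f\|\le3V$.
\end{proof}

\subsection{Generic independence of singular delays}
\label{sec:independence}

The following property will play the role of rational independence.

\begin{definition}\label{def:independent}
A finite positive measure $\sigma$ on $[0,1]$ with $\sigma(\{0\})=0$ has \emph{independent sums} if, for every Borel function $u\colon[0,1]\to\TT$, there is a Borel function $F\colon\R_+\to\CC$ such that $|F|\le1$, $F=0$ Lebesgue-almost everywhere, and, for every $k\ge1$,
\begin{equation}\label{eq:F}
F(\tau_1+\dots+\tau_k)=u(\tau_1)\cdots u(\tau_k)\qquad\sigma^{\otimes k}\text{-almost everywhere}.
\end{equation}
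\end{definition}

\begin{remark}
A measure carried by finitely many atoms has independent sums exactly when their positions are rationally independent. For a general $\sigma$ with independent sums, apply \eqref{eq:F} to the countably many functions $u(\tau)=e^{iq\tau^p}$, with $q$ rational and $p=0,1,2,\dotsc$ Outside a null set for each $k$, the sum $\tau_1+\dots+\tau_k$ then determines $k$ and all the power sums $\sum_j\tau_j^p$. It therefore determines $\tau_1,\dots,\tau_k$ up to their order. The case $k=1$ of \eqref{eq:F} also shows that $\sigma$ must be singular.
\end{remark}

Up to a generic change of variable, singularity is also sufficient.

\begin{theorem}\label{thm:generic}
Let $\sigma$ be a finite positive measure on $[0,1]$, singular with respect to the Lebesgue measure, with $\sigma(\{0\})=0$. Then $\varphi_*\sigma$ has independent sums for a residual set of $\varphi\in\mathbf D$.
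\end{theorem}

We first construct a Lipschitz perturbation adapted to one function $u$. For $\epsilon\in(0,1)$, let $\mathbf L_\epsilon$ be the set of $\psi\colon[0,1]\to\R_+$ such that $\psi(0)=0$ and $\psi-\id$ is $\epsilon$-Lipschitz. This set is compact for the uniform norm. We also define
\[
c_\epsilon=\frac1{2\pi}\int_0^{2\pi}\cos(y-\epsilon\sin y)\,\diff y=\frac1{2\pi}\int_0^{2\pi}\sin y\,\sin(\epsilon\sin y)\,\diff y\in(0,1).
\]

\begin{lemma}\label{lem:weak}
Let $\sigma$ be a singular probability measure on $[0,1]$ with $\sigma(\{0\})=0$, let $u\colon[0,1]\to\TT$ be continuous, and let $\epsilon\in(0,1)$. There exist $\psi\in\mathbf L_\epsilon$, real numbers $\lambda_r\to+\infty$, and a Borel function $h\colon[0,1]\to[c_\epsilon,1]$ such that $e^{i\lambda_r\psi}\to hu$ weakly in $L^2(\sigma)$.
\end{lemma}

\begin{proof}
The set $\mathcal H=\{hu : c_\epsilon\le h\le1\}$ is bounded, closed, and convex in $L^2(\sigma)$, hence weakly compact. Fix a sequence $(f_j)_{j\ge1}$ of continuous functions dense in $L^2(\sigma)$. For an integer $r\ge1$, let $U_r$ be the set of $\psi\in\mathbf L_\epsilon$ for which there are $\lambda\ge r$ and $v\in\mathcal H$ with
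\[
\Bigl|\int f_j\,(e^{i\lambda\psi}-v)\,\diff\sigma\Bigr|<\frac1r,\qquad j=1,\dots,r .
\]
This set is open in $\mathbf L_\epsilon$, and it suffices to prove that it is dense. Indeed, Baire's theorem then provides $\psi\in\bigcap_rU_r$. The corresponding $\lambda_r$ and $v_r$ satisfy $e^{i\lambda_r\psi}-v_r\to0$ weakly, and a subsequence of $(v_r)$ converges weakly in $\mathcal H$.

Let $\psi_0=\id+g_0\in\mathbf L_\epsilon$, where $g_0$ is $\epsilon_0$-Lipschitz for some $\epsilon_0<\epsilon$. Such maps are dense in $\mathbf L_\epsilon$. Let $\eta\in(0,1)$. Some compact Lebesgue-null subset of $(0,1]$ has $\sigma$-measure greater than $1-\eta$. We can therefore find disjoint closed intervals $J_1,\dots,J_m\subset(0,1]$, ordered from left to right and with $\sigma(J_l)>0$, whose union $J$ has length less than $\eta$ and satisfies $\sigma(J)>1-\eta$. Set
\[
g_1(\tau)=\int_{[0,\tau]\setminus J}g_0'(y)\,\diff y .
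\]
This function is $\epsilon_0$-Lipschitz, equals a constant $b_l$ on $J_l$, and satisfies $\|g_1-g_0\|_\infty\le\eta$.

We now add an oscillation on each $J_l$. For $\lambda>0$, Fubini's theorem gives
\[
\frac1{2\pi}\int_0^{2\pi}\Re\Bigl(e^{iy}\int_{J_l}e^{i(\lambda\tau-\epsilon\sin(\lambda\tau+y))}\,\diff\sigma(\tau)\Bigr)\diff y=c_\epsilon\,\sigma(J_l).
\]
For some $y=y_l$, the inner integral thus has modulus $h_l\sigma(J_l)$ with $h_l\in[c_\epsilon,1]$. Fix $t_l\in J_l$ and choose $\vartheta_l\in[0,2\pi)$ such that
\begin{equation}\label{eq:phase}
\int_{J_l}e^{i(\lambda\tau+\lambda b_l+\vartheta_l-\epsilon\sin(\lambda\tau+y_l))}\,\diff\sigma(\tau)=h_l\,u(t_l)\,\sigma(J_l).
\end{equation}
Define $g_2(\tau)=\lambda^{-1}(\vartheta_l-\epsilon\sin(\lambda\tau+y_l))$ on $J_l$ and $g_2(0)=0$. Extend $g_2$ continuously to $[0,1]$, so that it is affine on the gaps between $\{0\},J_1,\dots,J_m$ and constant to the right of $J_m$. Then $\|g_2\|_\infty\le8/\lambda$. The gaps do not depend on $\lambda$, so the slopes of $g_2$ on them are at most $\epsilon-\epsilon_0$ in modulus when $\lambda$ is large. On each $J_l$, the function $g_1+g_2$ is $\epsilon$-Lipschitz. Consequently, for large $\lambda$,
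\[
\psi=\id+g_1+g_2\in\mathbf L_\epsilon,\qquad\|\psi-\psi_0\|_\infty\le2\eta .
\]

Let $h=h_l$ on $J_l$ and $h=1$ outside $J$. The left-hand side of \eqref{eq:phase} is $\int_{J_l}e^{i\lambda\psi}\diff\sigma$. Hence, for every continuous $f$,
\[
\Bigl|\int f\,(e^{i\lambda\psi}-hu)\,\diff\sigma\Bigr|\le w_f(\eta)+w_{fu}(\eta)+2\eta\|f\|_\infty,
\]
where $w_f$ is the modulus of continuity of $f$. Taking $\eta$ small and then $\lambda$ large, we obtain elements of $U_r$ arbitrarily close to $\psi_0$.
\end{proof}

The limit $hu$ may have a small modulus, but it has the required phase, and the next lemma discards the modulus. For $\varphi\colon[0,1]\to\R_+$, we write $T_k^\varphi(\tau_1,\dots,\tau_k)=\varphi(\tau_1)+\dots+\varphi(\tau_k)$. Given $\sigma$, we say that a Borel function $F\colon\R_+\to\CC$ \emph{extends $u$ along $\varphi$} if $|F|\le1$, $F=0$ Lebesgue-almost everywhere, and $F\circ T_k^\varphi=u^{\otimes k}$ holds $\sigma^{\otimes k}$-almost everywhere for every $k\ge1$.

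\begin{lemma}\label{lem:polar}
For $\sigma$, $u$, and $\psi$ as in Lemma~\ref{lem:weak}, some function $F$ extends $u$ along $\psi$.
\end{lemma}

\begin{proof}
Consider on $\R_+$ the finite measure
\begin{equation}\label{eq:kappa}
\kappa=e^{-t}\diff t+\sum_{k\ge1}2^{-k}(T_k^\psi)_*\sigma^{\otimes k}.
\end{equation}
Along a subsequence, the functions $t\mapsto e^{i\lambda_rt}$ converge weakly in $L^2(\kappa)$ to a Borel function $\Phi$. The natural map $L^2(\kappa)\to L^2(e^{-t}\diff t)$ is bounded, so the Riemann--Lebesgue lemma gives $\Phi=0$ Lebesgue-almost everywhere.

Composition with $T_k^\psi$ is bounded from $L^2(\kappa)$ to $L^2(\sigma^{\otimes k})$ and sends $e^{i\lambda_rt}$ to $(e^{i\lambda_r\psi})^{\otimes k}$. Testing against product functions shows that the latter converges weakly to $(hu)^{\otimes k}$. Therefore $\Phi\circ T_k^\psi=h^{\otimes k}u^{\otimes k}$ almost everywhere. Since $h>0$, we can take $F=\Phi/|\Phi|$ where $\Phi\ne0$ and $F=0$ elsewhere.
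\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The case $\sigma=0$ is trivial, so we may assume that $\sigma$ is a probability measure. For a continuous $u\colon[0,1]\to\TT$ and an integer $r\ge1$, let $V(u,r)$ be the set of continuous $\varphi\colon[0,1]\to\R_+$ for which there is a \emph{continuous} $F\colon\R_+\to\CC$ with $|F|\le1$ and
\begin{equation}\label{eq:V}
\int_0^r|F(t)|\,\diff t+\sum_{k=1}^r\int\bigl|F\circ T_k^\varphi-u^{\otimes k}\bigr|\,\diff\sigma^{\otimes k}<2^{-r}.
\end{equation}
By dominated convergence, $V(u,r)$ is open for the uniform norm. In particular, $V(u,r)\cap\mathbf D$ is open in $\mathbf D$.

Let us show that it is dense. It suffices to approximate maps $\varphi_0\in\mathbf D$ with $\varphi_0(1)<1$. Take $\epsilon\in(0,1)$ with $(1+\epsilon)\varphi_0(1)\le1$, and a continuous $u_0\colon[0,1]\to\TT$ with $u_0\circ\varphi_0=u$. Apply Lemmas~\ref{lem:weak} and~\ref{lem:polar} to the singular measure $(\varphi_0)_*\sigma$ and to $u_0$. We obtain $\psi\in\mathbf L_\epsilon$ and a function which, with respect to $\sigma$, extends $u$ along $\psi\circ\varphi_0$. This function is a limit in $L^1(\kappa)$ of continuous functions bounded by one, where $\kappa$ is the corresponding measure \eqref{eq:kappa}. Hence $\psi\circ\varphi_0\in V(u,r)$.

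Approximating $\psi'$ in $L^1$ by continuous functions with values in $[1-\epsilon,1+\epsilon]$, we find $C^1$ maps $\psi_j\in\mathbf L_\epsilon$ converging uniformly to $\psi$. Since $V(u,r)$ is open for the uniform norm, it contains $\psi_j\circ\varphi_0$ for large $j$. This map belongs to $\mathbf D$, and its distance to $\varphi_0$ is at most $\epsilon\|\varphi_0'\|_\infty$. As $\epsilon$ can be arbitrarily small, density follows.

Now let $\varphi\in\mathbf D$ belong to all the sets $V(e^{ip},r)$, where $p$ ranges over the polynomials with rational coefficients. These $\varphi$ form a residual set. Fix $u=e^{ip}$ and let $F_r$ satisfy \eqref{eq:V}. The errors are summable, so $F_r\to0$ Lebesgue-almost everywhere and $F_r\circ T_k^\varphi\to u^{\otimes k}$ almost everywhere for each $k$. The function equal to $\lim_rF_r$ where this limit exists, and to zero elsewhere, extends $u$ along $\varphi$.

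Finally, every Borel $u\colon[0,1]\to\TT$ is the $\sigma$-almost everywhere limit of a sequence $e^{ip_j}$ of such functions. Taking the limit of their extensions in the same way, we extend $u$ along $\varphi$. Applied to $u=\tilde u\circ\varphi$, this gives \eqref{eq:F} for the measure $\varphi_*\sigma$ and an arbitrary Borel function $\tilde u\colon[0,1]\to\TT$.
\end{proof}

\subsection{Criterion for \texorpdfstring{$C^1$}{C1}-strong stability}
\label{sec:main}

We first show that independent sums have the same consequence for stability as rationally independent delays.

\begin{proposition}\label{prop:necessary}
Let $\nu\in\mathcal W_0$, and assume that $\nu_\sg$ is absolutely continuous with respect to a measure having independent sums. If $\Sigma(\nu)$ is exponentially stable, then
\[
\rHS(\nu_\sg)\le1-\frac1{\|R_\nu\|}<1 .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:resolvent}, $R_\nu$ is finite. Let $u\colon[0,1]\to\TT$ be Borel and let $F$ be given by Definition~\ref{def:independent}. The sums in \eqref{eq:F} are positive almost everywhere, so we may assume that $F(0)=1$. For $\Re s\ge0$, set
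\[
H(s)=\int u(\tau)e^{-s\tau}\diff\nu_\sg(\tau),\qquad G(s)=\int F(t)e^{-st}\diff R_\nu(t).
\]
Both functions are continuous on the closed half-plane and holomorphic in its interior, and $\|G(s)\|\le\|R_\nu\|$.

The measure $\nu^{*k}-\nu_\sg^{*k}$ is absolutely continuous, and $F$ vanishes Lebesgue-almost everywhere. Hence \eqref{eq:F} and $F(0)=1$ yield
\[
\int F(t)e^{-st}\diff\nu^{*k}(t)=\int F(t)e^{-st}\diff\nu_\sg^{*k}(t)=H(s)^k,\qquad k\ge0 .
\]
Summing over $k$ gives $G(s)(\I-H(s))=\I$ when $\Re s$ is large, and thus whenever $\Re s\ge0$. The same argument applies to $zu$ for $z\in\TT$, so that
\[
\|(\I-zH(s))^{-1}\|\le\|R_\nu\|,\qquad z\in\TT,\ \Re s\ge0 .
\]
If $\zeta$ is an eigenvalue of $H(s)$, we choose $z$ with $z\zeta=|\zeta|$ and get $\bigl|1-|\zeta|\bigr|\ge1/\|R_\nu\|$. The function $s\mapsto\rho(H(s))$ is continuous on $\R_+$ and tends to zero at $+\infty$. It follows that $\rho(H(0))\le1-1/\|R_\nu\|$, and we take the supremum over $u$.
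\end{proof}

For $\mu\in\mathcal W_0$, let $\mathbf G_\mu$ be the set of $\varphi\in\mathbf D$ such that $\varphi_*|\mu_\sg|$ has independent sums. It is residual by Theorem~\ref{thm:generic}. Applying Proposition~\ref{prop:necessary} to $e^{-c\tau}\varphi_*\mu=\varphi_*(e^{-c\varphi}\mu)$, and using \eqref{eq:shift} and \eqref{eq:invariance}, we obtain
\begin{equation}\label{eq:generic}
\varphi\in\mathbf G_\mu\ \text{ and }\ \omega(\varphi_*\mu)<c\quad\Longrightarrow\quad\rHS(e^{-c\varphi}\mu_\sg)<1 .
\end{equation}
This leads to our main result.

\begin{theorem}\label{thm:main}
For $n\ge1$ and $\mu\in\mathcal W_0$, the following are equivalent.
\begin{enumerate}
\item\label{item:main-HS} $\Delta_\mu$ has no zero with $\Re s\ge0$, and $\rHS(\mu_\sg)<1$.
\item\label{item:main-one} $\Delta_\mu$ has no zero with $\Re s\ge0$, and $\Sigma(\varphi_*\mu)$ is exponentially stable for some $\varphi\in\mathbf G_\mu$.
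\item\label{item:main-C1} $\Sigma(\mu)$ is $C^1$-strongly stable.
\item\label{item:main-BV} There are $\epsilon,\alpha,K>0$ such that, whenever $\varphi\in\mathbf B_0$ and $\nu\in\mathcal W_0$ satisfy $\Var(\varphi-\id)<\epsilon$ and $\|\nu-\varphi_*\mu\|<\epsilon$, every solution of $\Sigma(\nu)$ satisfies
\begin{equation}\label{eq:uniform}
\|x_t\|_\infty\le Ke^{-\alpha t}\|x_0\|_\infty,\qquad t\ge0 .
\end{equation}
\end{enumerate}
Moreover, if $\rHS(\mu_\sg)\ge1$, then $\Sigma(\varphi_*\mu)$ fails to be exponentially stable for every $\varphi$ in the residual set $\mathbf G_\mu$.
\end{theorem}

\begin{proof}
Statement \ref{item:main-BV} contains \ref{item:main-C1}. Statement \ref{item:main-C1} implies \ref{item:main-one}, because $S(\mu)\le\omega(\mu)$ and $\mathbf G_\mu$ is dense. That \ref{item:main-one} implies \ref{item:main-HS} follows from \eqref{eq:generic} with $c=0$, and so does the last assertion.

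Suppose now that \ref{item:main-HS} holds and \ref{item:main-BV} does not. For each $j\ge1$, there are then $\varphi_j\in\mathbf B_0$ and $\nu_j\in\mathcal W_0$ with
\[
\Var(\varphi_j-\id)<1/j,\qquad\|\nu_j-(\varphi_j)_*\mu\|<1/j,
\]
such that \eqref{eq:uniform} fails for $\Sigma(\nu_j)$ with $K=j$ and $\alpha=1/j$. We will show that, for large $j$, the measures $\delta-e^{\tau/j}\nu_j$ have uniformly bounded inverses in $\mathbf M_n$. This contradicts Lemma~\ref{lem:resolvent}.

Let $\mathcal A$ be the quotient of the algebra of bounded sequences in $\mathbf M$ by the closed ideal of sequences tending to zero in norm. It is a unital commutative Banach algebra, and it contains $\mathbf M$ as the classes of constant sequences. Denoting classes by brackets, consider the matrix over $\mathcal A$
\[
X=[e^{\tau/j}\nu_j]=[(\varphi_j)_*\mu]=\mu_\ac+[(\varphi_j)_*\mu_\sg],
\]
where the last equality is Lemma~\ref{lem:ac}. Let $\chi$ be a character of $\mathcal A$, applied to matrices entrywise. We claim that $\det(\I-\chi(X))\ne0$.

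Assume first that $\chi$ vanishes on $L^1(\R_+)$, and set $\sigma=|\mu_\sg|$. The functional $f\mapsto\chi([(\varphi_j)_*(f\sigma)])$ has norm at most one on $L^1(\sigma)$. It is therefore of the form $f\mapsto\int fu\,\diff\sigma$ with $u$ Borel and $|u|\le1$. Hence $\chi(X)=\int u\,\diff\mu_\sg$, and this matrix has spectral radius less than one by Lemma~\ref{lem:disc}.

Assume next that $\chi(f)\neq0$ for some $f\in L^1(\R_+)$. The restriction of $\chi$ to $L^1(\R_+)$ is then the Laplace transform at some $s$ with $\Re s\ge0$. Since $\varphi_j\to\id$ uniformly,
\[
\|f*(\varphi_j)_*\mu-f*\mu\|\le\int\|f(\cdot-\varphi_j(\tau))-f(\cdot-\tau)\|_{L^1(\R)}\,\diff|\mu|(\tau)\longrightarrow0 .
\]
Thus $\chi(f)\chi(X)=\chi(f*\mu)=\hat f(s)\hat\mu(s)$. This gives $\chi(X)=\hat\mu(s)$ and $\det(\I-\chi(X))=\Delta_\mu(s)\ne0$, which proves the claim.

No character vanishes at $\det(\delta-X)\in\mathcal A$, so this element is invertible. By Cramer's rule, the matrix $\delta-X$ is invertible too. Its inverse is represented by a bounded sequence $(Q_j)$ in $\mathbf M_n$ such that both $Q_j*(\delta-e^{\tau/j}\nu_j)$ and $(\delta-e^{\tau/j}\nu_j)*Q_j$ tend to $\delta$. For large $j$, the Neumann series shows that $\delta-e^{\tau/j}\nu_j$ has an inverse of norm at most $2\|Q_j\|$, as required.
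\end{proof}

\begin{remark}
For $n=1$, the second condition in \ref{item:main-HS} reads $\|\mu_\sg\|<1$, whereas the criterion of \cite{NCM} is $\|\mu\|<1$. Consider for instance $x(t)=-b\int_0^1x(t-\tau)\,\diff\tau$ with $b>0$. A nonzero root satisfies $s+b=be^{-s}$, which is impossible if $\Re s\ge0$, and $\Delta_\mu(0)=1+b$. This equation is thus $C^1$-strongly stable for every $b>0$. For $b=2$, it is destabilized by a staircase map in the simulations of \cite[Section~4]{NCM}. This agrees with \ref{item:main-BV}, since every staircase map satisfies $\Var(\varphi-\id)\ge1$.
\end{remark}

The theorem also gives the worst-case and the generic exponential rates. Set
\[
\gamma(\mu)=\inf\{c\in\R:\rHS(e^{-c\tau}\mu_\sg)<1\}\in[-\infty,+\infty).
\]

\begin{corollary}\label{cor:rate}
For every $\mu\in\mathcal W_0$,
\begin{equation}\label{eq:rate}
\lim_{\epsilon\to0^+}\ \sup\bigl\{\omega(\varphi_*\mu):\varphi\in\mathbf D,\ \|\varphi'-1\|_\infty<\epsilon\bigr\}=\max\{S(\mu),\gamma(\mu)\}.
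\end{equation}
Moreover, $\omega(\varphi_*\mu)=\max\{S(\varphi_*\mu),\gamma(\varphi_*\mu)\}$ for every $\varphi\in\mathbf G_\mu$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:disc}, the function $c\mapsto\rHS(e^{-c\tau}\mu_\sg)$ is nonincreasing. If $c>\max\{S(\mu),\gamma(\mu)\}$, then $e^{-c\tau}\mu$ satisfies statement \ref{item:main-HS} of Theorem~\ref{thm:main}. As $\varphi\to\id$, we have $\|e^{-c\tau}\varphi_*\mu-\varphi_*(e^{-c\tau}\mu)\|\to0$. Statement \ref{item:main-BV} and \eqref{eq:shift} thus give $\omega(\varphi_*\mu)<c$ for $\varphi$ near $\id$.

Conversely, let $c$ exceed the left-hand side of \eqref{eq:rate}. Then $S(\mu)\le\omega(\mu)<c$. For every small $\epsilon$, there is $\varphi\in\mathbf G_\mu$ with $\|\varphi'-1\|_\infty<\epsilon$ and $\omega(\varphi_*\mu)<c$. Since $e^{-(c+|c|\epsilon)\tau}\le e^{-c\varphi(\tau)}$, it follows from \eqref{eq:generic} and Lemma~\ref{lem:disc} that $\gamma(\mu)\le c+|c|\epsilon$. This proves \eqref{eq:rate}.

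In the last assertion, the upper bound on $\omega(\varphi_*\mu)$ follows from \eqref{eq:rate} applied to $\varphi_*\mu$. The lower bound follows from \eqref{eq:generic}, \eqref{eq:invariance}, and $S\le\omega$.
\end{proof}

\section{Instability without unstable roots}
\label{sec:example}

With finitely many pointwise delays, stability is lost because characteristic roots approach or cross the imaginary axis. We now show that no such explanation exists for Theorem~\ref{thm:main}, and that the class $C^1$ in Definition~\ref{def:C1} cannot be replaced by a smoother one.

\begin{theorem}\label{thm:example}
Let $\beta>0$ and let $\mathbf K$ be a countable union of compact subsets of $\mathbf D$. There exist $\epsilon>0$ and a scalar, nonatomic, singular measure $\mu\in\mathcal W_0$ such that, for every $\varphi\in\mathbf D$ with $\|\varphi'-1\|_\infty\le\epsilon$, the following hold.
\begin{enumerate}
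\item\label{item:ex-roots} We have $|\Delta_{\varphi_*\mu}(s)|\ge\frac12$ for $\Re s\ge-\beta$. In particular, $S(\varphi_*\mu)\le-\beta$.
\item\label{item:ex-smooth} If $\varphi\in\mathbf K$, then $\omega(\varphi_*\mu)\le-\beta$.
\item\label{item:ex-generic} If $\varphi$ belongs to the residual set $\mathbf G_\mu$, then $\omega(\varphi_*\mu)\ge\beta$.
\end{enumerate}
\end{theorem}

By the Arzel\`a--Ascoli theorem, one may take for $\mathbf K$ the set of all $\varphi\in\mathbf D$ with a H\"older continuous derivative. One may also take all those whose derivative has modulus of continuity $O(w)$, for any given modulus $w$. In both cases $\id\in\mathbf K$, so $\Sigma(\mu)$ itself is exponentially stable.

\begin{proof}
Set $a=e^\beta$, choose an integer $L$ such that $m=2^L\ge24a^2$, and let $\epsilon=1/m$. Write $\mathbf K$ as the union of an increasing sequence of compact sets $\mathbf K_k$. The measure $\mu$ will be a multiple of the average of $m$ singular measures which oscillate at different scales.

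\medskip
\noindent\emph{Construction.} Dyadic intervals of length $2^{-N}$ are said to be of generation $N$. Let $r_N(\tau)=(-1)^{\lfloor2^N\tau\rfloor}$ on $[0,1)$. Given positive integers $N_k$ with $N_{k+1}\ge N_k+2L$, define
\[
d_k=f_k=r_{N_k}\quad(1\le k\le m),\qquad d_k=f_{k-m}\,r_{N_k},\quad f_k=f_{k-m}+d_k\quad(k>m).
\]
The functions $f_k$ and $d_k$ have $L^1$ norm one and are constant on the intervals of generation $N_k$. In addition, $d_k$ has mean zero on each interval of generation $N_k-1$.

We choose the $N_k$ inductively so that
\begin{equation}\label{eq:cross}
\sum_{l<k}\|(\varphi_*d_k)*(\varphi_*d_l)\|\le2^{-k}\qquad\text{for all }\varphi\in\mathbf K_k .
\end{equation}
To see that this is possible, let $h\in L^1(\R)$ and write $(\varphi_*d_k)*h=\int d_k(\tau)h(\cdot-\varphi(\tau))\,\diff\tau$. On each interval of generation $N_k-1$, we may subtract from $h(\cdot-\varphi(\tau))$ its value at the left endpoint. This gives
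\[
\|(\varphi_*d_k)*h\|\le\sup\bigl\{\|h(\cdot-y)-h\|_{L^1}:|y|\le2^{1-N_k}\|\varphi'\|_\infty\bigr\}.
\]
Each $d_l$ is a step function, so the change of variables formula shows that $\varphi\mapsto\varphi_*d_l$ is continuous from $\mathbf D$ to $L^1(\R)$. The functions $\varphi_*d_l$ with $l<k$ and $\varphi\in\mathbf K_k$ thus form a compact subset of $L^1(\R)$, which does not depend on $N_k$. Translations are equicontinuous on this subset, and $\|\varphi'\|_\infty$ is bounded on $\mathbf K_k$. Hence \eqref{eq:cross} holds once $N_k$ is large enough.

For $j\in\{1,\dots,m\}$, let $\pi_j$ be the law of a random number in $[0,1]$ whose binary digits are independent, equal to $0$ at the positions $N_{j+qm}$, $q\ge1$, and uniformly distributed at all other positions. The $\pi_j$ are nonatomic, singular, and mutually singular. Set
\[
\mu_j=r_{N_j}\pi_j,\qquad\mu=\frac am\sum_{j=1}^m\mu_j,\qquad P_k=\frac am\sum_{l=1}^kd_l,\qquad P_0=0 .
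\]
Then $\|\mu\|=a$. The measures $f_{j+qm}$ and $\mu_j$ both have total variation one, and they agree on the intervals of generation $N_{j+qm}$. Hence $f_{j+qm}\to\mu_j$ weakly as $q\to+\infty$. Since $P_k=\frac am\sum_{\max(k-m,0)<l\le k}f_l$, we have $\|P_k\|\le a$ and $P_k\to\mu$ weakly.

\medskip
\noindent\emph{Proof of \ref{item:ex-roots}.} Let $\Re s\ge-\beta$ with $s\ne0$, and set $g=e^{-s\varphi}$. Then $|g|\le a$ and $|g'|\le2a|s|$. Take $p\in\mathbb Z$ with $2^p\le|s|<2^{p+1}$. Let $k$ be the number of indices $l$ with $N_l\le p-L$, and $k'$ the number with $N_l\le p+L$. The gap condition on the $N_l$ gives $k'-k\le1$, so
\[
\Bigl|\int g\,(P_{k'}-P_k)\Bigr|\le\frac{a^2}m .
\]
If $k\ge1$, then $P_k$ is constant on each interval $J$ of generation $p-L$. Such an interval has length $|J|\ge m/|s|$, and
\[
\Bigl|\int_Jg\Bigr|\le\Bigl|\int_Jg\varphi'\Bigr|+\epsilon a|J|\le\frac{2a}{|s|}+\frac{a|J|}m\le\frac{3a}m|J| .
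\]
Thus $|\int gP_k|\le3a^2/m$, which also holds if $k=0$.

For $l>k'$, the function $P_l-P_{k'}$ has norm at most $2a$ and mean zero on each interval of generation $\max(p+L,0)$. On such an interval, the oscillation of $g$ is at most $2a|s|2^{-p-L}\le4a/m$. Thus $|\int g\,(P_l-P_{k'})|\le8a^2/m$. Adding the three estimates and letting $l\to+\infty$, we obtain
\begin{equation}\label{eq:small}
|\widehat{\varphi_*\mu}(s)|\le\frac{12a^2}m\le\frac12,\qquad\Re s\ge-\beta,
\end{equation}
where the case $s=0$ follows by continuity.

\medskip
\noindent\emph{Proof of \ref{item:ex-smooth}.} Let $\varphi\in\mathbf K$ and let $j\ne j'$ be in $\{1,\dots,m\}$. Estimate \eqref{eq:cross} holds for all large $k$. The double series of the functions $(\varphi_*d_k)*(\varphi_*d_l)$, over $k\equiv j$ and $l\equiv j'$ modulo $m$, therefore converges absolutely in $L^1$. Its partial sums $(\varphi_*f_{j+qm})*(\varphi_*f_{j'+qm})$ converge weakly to $(\varphi_*\mu_j)*(\varphi_*\mu_{j'})$, so this measure is absolutely continuous.

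Set $\nu_j=e^{\beta\tau}\varphi_*\mu_j$ and $\nu=e^{\beta\tau}\varphi_*\mu=\frac am\sum_j\nu_j$, and let $\chi$ be a character of $\mathbf M$. If $\chi$ vanishes on $L^1(\R_+)$, then $\chi(\nu_j)\chi(\nu_{j'})=0$ for $j\ne j'$. At most one $\chi(\nu_j)$ is then nonzero, and $\|\nu_j\|\le a$ gives $|\chi(\nu)|\le a^2/m<1$. If instead $\chi(f)\ne0$ for some $f\in L^1(\R_+)$, then $\chi(\nu)=\chi(f*\nu)/\chi(f)=\hat\nu(s)$ for some $s$ with $\Re s\ge0$, and $|\chi(\nu)|\le\frac12$ by \eqref{eq:small}. Hence $\delta-\nu$ is invertible in $\mathbf M$, and Lemma~\ref{lem:resolvent} gives $\omega(\varphi_*\mu)\le-\beta$.

\medskip
\noindent\emph{Proof of \ref{item:ex-generic}.} Since $\mu$ is scalar and singular, $\rHS(e^{-\beta\varphi}\mu_\sg)=\|e^{-\beta\varphi}\mu\|\ge e^{-\beta}a=1$. The conclusion follows from \eqref{eq:generic} with $c=\beta$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

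Under $C^1$ perturbations of the delays, the fragile part of a delay-difference equation is the singular part of its measure. Independent sums take over the role of rational independence: they are generic, and they make the Hale--Silkowski condition on the singular part necessary for stability in the supremum norm. Unlike in the classical case, the resulting instability may be invisible in the characteristic function.

Theorem~\ref{thm:example} shows that two related problems must have different answers, which we have not determined. The first is to characterize the measures for which a $C^1$-small perturbation can create an unstable characteristic root. The second is to characterize strong stability under $C^r$-small perturbations for $r>1$.

\end{document}
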